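# An almost linear time filter for earthquake occurrences with arbitrarily many overlapping clusters

Claude

*Autonomous unpublished manuscript*

Wu's filtering method for cluster identification is extended from one active cluster to an unlimited number. For an analytic triggering kernel on a region of $\mathbf R^m$, a deterministic filter recovers the likelihood and the conditional law of the clustering on $[0,T]$, with mean error $\delta$, in $\exp\{O(\log^{m/(m+1)}(T/\delta))\}$ operations per event. The total cost is almost linear in the number of events.

For the planar Gaussian kernel used for earthquakes, the exponent $2/3$ is shown to be optimal among linear filters. Any catalogue of $n$ events, whether or not it comes from the model, can be processed in $\exp\{O(n^{2/3})\}$ operations. No polynomial bound holds for all catalogues unless P = NP.

## 1. Introduction

Consider a stream of events in which some occur on their own and the others arrive in groups. The groups are not labelled, and several may be in progress at once. One would like to know, as the stream unfolds, how likely each event is to belong to a group.

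Earthquake catalogues are the standard example. Clustered quakes have to be removed before the background seismicity can be estimated [17], and a catalogue covering a large region contains swarms that overlap in time.

Wu [15] treated this as a filtering problem; see also [16]. In his model each cluster is triggered by its first event, the "mother quake." His Theorems 3.1 and 3.2 solve the filtering equations explicitly, and his forward algorithm gives the likelihood of $n$ quakes in $O(n^2)$ operations. These results allow only one active cluster. He notes that a larger bound $\kappa$ can be treated similarly. The decomposition then has a coordinate for every set of at most $\kappa$ possible mothers, so its cost is of order $n^{\kappa+1}$. With no bound it has $2^n$ coordinates.

Overlapping clusters are usually handled by Markov chain Monte Carlo, as in [12, 14], or by discarding hypotheses of small weight, as in multi-target tracking [7, 13]. The last two papers quantify the error of a single truncation. An explicit likelihood is known for a birth–death process without marks [1]. We know of no earlier bound on the cost of reaching a prescribed accuracy in the mother quake model with unlimited overlap.

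In this article the bound on the number of active clusters is removed. For data from the model, we compute the likelihood and all cluster probabilities, with error below any fixed power of $1/n$, in $n^{1+o(1)}$ operations. This needs no smoothness of the kernel. For Wu's Gaussian kernel the cost is $n\exp\{O(\log^{2/3}n)\}$, which no list of hypotheses can achieve, and no linear filter has an exponent below $2/3$. Unlike Wu's solution, ours is approximate, and its almost linear cost is for data from the model. Some such concession is unavoidable: on arbitrary catalogues, approximating one cluster probability to within $1/3$ is NP-hard.

The filter propagates a generating functional, as is common in tracking [10, 11]. We expand the kernel about cell centres, as in the fast Gauss transform [8]. The use of few variables for a kernel of low rank, and of a complex interpolation parameter, is borrowed from Barvinok's work on permanents [2, 3]. The gain here comes from truncating the total degree over all active clusters together, one busy period at a time.

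Section 2 sets up the model and its filtering equations, and Section 3 gives the algorithm and the main theorem. Section 4 contains the lower bounds for the Gaussian model, and Section 5 discusses what remains open. Appendix A treats cluster probabilities and maximum likelihood. Proofs are collected in Appendix B.

## 2. The model with overlapping clusters

### 2.1. Formulation of the model

Marks lie in a bounded Borel set $E\subset\mathbf R^m$ with a finite nonzero reference measure $\nu$. Fix $\kappa\in\{1,2,\ldots,\infty\}$. Single quakes occur with intensity $\gamma(u)$. While fewer than $\kappa$ clusters are active, mother quakes occur with intensity $\varepsilon(u)$, and each starts a cluster. An active cluster whose mother has mark $y$ produces offspring with intensity $\lambda(u,y)$. Each offspring independently closes its cluster with probability $p\in(0,1)$, and $q=1-p$. The process starts with no active cluster.

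The case $\kappa=1$ is the time-homogeneous form of model (3.1) in [15]. Time-dependent intensities are covered by Theorem 3.3. Write $\bar\gamma$, $\bar\varepsilon$ and $a(y)$ for the $\nu$-integrals of $\gamma$, $\varepsilon$ and $\lambda(\cdot,y)$.

A *catalogue* on $[0,t]$ is a list $(u_k,\tau_k)$ with $\tau_1<\cdots<\tau_n\le t$. A *labelling* $\sigma$ says, consistently with the rules above, whether each quake is a single, a mother, a continuing offspring or a closing offspring. It also names the mother $i(k)$ of each offspring $k$. Let $S_s$ be the set of mothers whose clusters are active at time $s$. The weight of $\sigma$ is

$$
\begin{aligned}
w_t(\sigma)={}&\prod_{\text{singles}}\gamma(u_k)\prod_{\text{mothers}}\varepsilon(u_k)\prod_{\text{continuing}}q\lambda(u_k,u_{i(k)})\prod_{\text{closing}}p\lambda(u_k,u_{i(k)})\\
&\times\exp\Big\{-\int_0^t\Big[\sum_{i\in S_s}a(u_i)-\bar\varepsilon\mathbf 1_{\{|S_s|=\kappa\}}\Big]\mathrm ds\Big\}.
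\end{aligned}\tag{2.1}
$$

By the likelihood formula for marked point processes ([5], Section 7.3), the catalogue and its labelling have joint density $\mathrm e^{-(\bar\gamma+\bar\varepsilon)t}w_t(\sigma)$ with respect to $\prod_k\nu(\mathrm du_k)\,\mathrm d\tau_k$. We call $Z_t=\sum_\sigma w_t(\sigma)$ the likelihood. The conditional law of the labelling is $\pi_t=w_t/Z_t$.

**Condition 1.** The functions $\gamma,\varepsilon,\lambda$ are bounded above and away from zero. For some $\rho>0$, $\lambda$ extends to a bounded measurable function of $u\in E$ and $y\in\{y\in\mathbf C^m:\operatorname{dist}_\infty(y,E)<\rho\}$ that is holomorphic in $y$.

The Gaussian kernel of [15] satisfies this condition. Throughout, $C$ and $c$ are positive constants that depend on the model but not on $\kappa$. An operation is an arithmetic operation on reals, an exponential, an integer part, or an evaluation of an intensity, of its integral, or of one of their Taylor coefficients. Theorem 4.2 uses ordinary bit complexity.

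### 2.2. The filtering equations

Divide $E$ into Borel cells $E_1,\ldots,E_{l_0}$ of sup-norm diameter at most $\rho/3$, and choose centres $\bar y_l\in E_l$. Introduce variables $X_{l,\alpha}$ for multi-indices $\alpha\in\{0,1,\ldots\}^m$. The *size* of a monomial $\prod_jX_{l_j,\alpha_j}$ is its number of factors, and its *order* is $\sum_j|\alpha_j|$. We work with power series in a further variable $z$ whose coefficients are polynomials in the $X_{l,\alpha}$. For $y\in E_l$, put

$$
y(z)=\bar y_l+z(y-\bar y_l),\qquad \xi(y)=\sum_\alpha z^{|\alpha|}(y-\bar y_l)^\alpha X_{l,\alpha}.
$$

Let $w_t(\sigma;z)$ be (2.1) with each mother's mark $u_i$ replaced by $u_i(z)$ in $a$ and in the second argument of $\lambda$. The unnormalized filter is

$$
F_t=\sum_\sigma w_t(\sigma;z)\prod_{i\in S_t}\xi(u_i).
$$

Let $\langle F\rangle$ denote the result of setting each $X_{l,0}$ to $1$ and the other $X_{l,\alpha}$ to $0$. Then $Z_t$ is the value of $\langle F_t\rangle$ at $z=1$.

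If $g$ has Taylor coefficients $g_{l,\alpha}$ at $\bar y_l$, define

$$
\mathcal A_gX_{l,\alpha}=\sum_{\alpha'\le\alpha}g_{l,\alpha-\alpha'}X_{l,\alpha'},\qquad \mathcal B_gX_{l,\alpha}=g_{l,\alpha}.
$$

Extend both maps by linearity and the Leibniz rule, treating $z$ as a constant. Let $\Pi$ be the projection on monomials of size $\kappa$, with $\Pi=0$ if $\kappa=\infty$.

**Theorem 2.1.** *Under Condition 1, $F_0=1$, and between quakes*

$$
\frac{\mathrm dF_t}{\mathrm dt}=-(\mathcal A_a-\bar\varepsilon\Pi)F_t.\tag{2.2}
$$

*At a quake with mark $u$, $F_t=M_uF_{t-}$, where*

$$
M_u=\gamma(u)+\varepsilon(u)\xi(u)(1-\Pi)+q\mathcal A_{\lambda(u,\cdot)}+p\mathcal B_{\lambda(u,\cdot)}.\tag{2.3}
$$

These equations are exact. Their coordinates do not refer to individual past quakes, and this makes a short truncation possible.

## 3. Solutions of the filtering equations

**Definition 3.1.** *A **busy period** of a labelling is the closure of a maximal interval in $[0,t]$ on which $S_s\ne\emptyset$. Its **load** is the number of quakes in it plus the sum of $|S_{j-}|$ over the integers $j$ in it. Given an integer $H$, a labelling is **light** if all its loads are at most $H$, and **heavy** otherwise.*

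Put $D=\lceil C_0H\rceil$, where the constant $C_0$ is specified in the proof of Theorem 3.2. The weight $w_t(\sigma;z)$ is the product of one factor $w_I(z)$ for each busy period $I$ and of $\gamma(u_k)$ for each remaining quake. For light $\sigma$, define $\widehat w_t(\sigma)$ by replacing each $w_I(z)$ with the sum of its Taylor coefficients of degrees $0,\ldots,D$. For heavy $\sigma$, put $\widehat w_t(\sigma)=0$. Let $\widehat Z_t=\sum_\sigma\widehat w_t(\sigma)$ and $\widehat\pi_t=\widehat w_t/\widehat Z_t$. We measure the error by

$$
\mathcal E_t=\frac1{Z_t}\sum_\sigma|\widehat w_t(\sigma)-w_t(\sigma)|.
$$

This bounds both $|\widehat Z_t/Z_t-1|$ and the total variation distance between $\widehat\pi_t$ and $\pi_t$. It therefore controls every bounded function of the whole cluster history.

The algorithm stores a number $F^0$, initially $1$, and polynomials $F^1,\ldots,F^H$ modulo $z^{D+1}$, initially $0$. The superscript is the load of the current busy period. Anything sent to a level above $H$ is discarded.

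1. To pass from time $s$ to time $t$ with no quake in between, apply $\exp\{-(t-s)(\mathcal A_a-\bar\varepsilon\Pi)\}$ to each $F^h$ with $h\ge1$. Send its part of size $j$ to level $h+j(\lfloor t\rfloor-\lfloor s\rfloor)$.
2. At a quake with mark $u$, form $G^1=\varepsilon(u)\xi(u)F^0$ and $G^{h+1}=M_uF^h$ for $1\le h<H$. The new $F^0$ is $\gamma(u)F^0$ plus the parts of size $0$ of all the $G^h$, evaluated at $z=1$. The new $F^h$ is the rest of $G^h$.
3. The output is $F^0+\sum_{h\ge1}\langle F^h\rangle$, evaluated at $z=1$.

This is a *linear filter*. By that we mean that the state is a vector of fixed dimension, that the output is linear in the state, and that over any time interval the state is multiplied by a matrix depending measurably on the interval and the quakes in it.

**Theorem 3.2.** *Assume Condition 1, and let $T\ge2$ and $0<\delta<1/2$. The weights $\widehat w_t$ are non-negative, and the algorithm outputs $\widehat Z_t$. Its dimension and its number of operations per quake are at most*

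$$
\exp\{CH^{m/(m+1)}\}.\tag{3.1}
$$

(i) *For every $\kappa\le\infty$, if the catalogue is generated by the model and $H\ge C\log(T/\delta)$, then*

$$
\mathbb E\sup_{t\le T}\mathcal E_t\le\delta .
$$

(ii) *If $\kappa=\infty$ and $H\ge C(n+\log(1/\delta))$, then $\mathcal E_t\le\delta$ for every $t$ and every catalogue with at most $n$ quakes.*

Appendix A obtains the cluster probabilities of all quakes, and exact samples from $\widehat\pi_t$, within the same bound (3.1) per quake. Without analyticity the cost is larger, but the total is still almost linear.

**Theorem 3.3.** *Drop Condition 1, and allow measurable intensities $\gamma(u,t)$, $\varepsilon(u,t)$ and $\lambda(u,t,(u_i,\tau_i))$, as in [15]. Suppose that the $\nu$-integrals of the first two are bounded, and that the $\nu$-integral of the third lies between positive constants $a_-$ and $a_+$. Let $L=\log(T/\delta)\ge3$. For every $\kappa\le\infty$, a deterministic recursion achieves the conclusion of Theorem 3.2(i) with*

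$$
\exp\{CL\log\log L/\log L\}=(T/\delta)^{o(1)}
$$

*operations per quake.*

*Remark 3.4.* No list of hypotheses about the active mothers can match Theorem 3.2. Assume Condition 1 and $\kappa=\infty$. The catalogues with $j\ge1$ quakes in $[0,1]$ have measure $\nu(E)^j/j!$. On them, each of the $2^j$ sets of quakes equals $S_1$ with joint density at least $c^j$. An estimate of the conditional law of $S_1$ that is supported on fewer than $2^j$ sets therefore has mean total variation error at least $c^j/j!$. So mean error $\mathrm e^{-L}$ requires $\exp\{cL/\log L\}$ sets.

## 4. Application to the Gaussian earthquake model

Take the specification of Section 4 in [15], now with $\kappa=\infty$. Thus $E$ is a rectangle in the plane, $\nu$ is Lebesgue measure, $\gamma$ and $\varepsilon$ are positive constants, and

$$
\lambda(u,y)=\lambda\exp(-\|u-y\|^2/2d)/(2\pi d).\tag{4.1}
$$

For $\delta\le1/T$, Theorem 3.2 gives a linear filter of dimension $\exp\{C\log^{2/3}(1/\delta)\}$. The exponent $2/3$ cannot be lowered, even if only the likelihood at time $2$ is required.

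**Theorem 4.1.** *Suppose that a linear filter for model (4.1) has an output $\widehat Z_2$ with $\mathbb E|\widehat Z_2/Z_2-1|\le\mathrm e^{-L}$, where $L\ge C$. Then its dimension is at least $\exp\{c(L/\log L)^{2/3}\}$.*

On an arbitrary catalogue, Theorem 3.2(ii) reaches error $2^{-n}$ in $\exp\{Cn^{2/3}\}$ operations. The next result rules out a polynomial bound for algorithms of any kind.

**Theorem 4.2.** *Fix any rational parameters and any rational rectangle in model (4.1). Given a rational catalogue of $n$ quakes, with $t=\tau_n$, each of the following tasks is NP-hard under polynomial time Turing reductions:*

(a) *to compute $\log Z_t$ to within $n^{1/5}$;*

(b) *to compute, to within $1/3$, the conditional probability that the first quake is in a cluster.*

In particular, unless NP = RP, no Markov chain or particle method performs either task in polynomial time on all catalogues.

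## 5. Discussion

Theorems 3.2(i) and 4.2 differ in how long clusters live. Under the model, all busy periods have logarithmic load with high probability. In the hard catalogues, a few early quakes explain the later ones better than any later mother could. Their clusters persist, and the order in which they close encodes a partition problem.

Our bounds are asymptotic, and we report no numerical experiments. The constants grow with the ratio of the largest to the smallest value of the kernel. That ratio is very large for the bandwidth fitted to the Japanese data in [15], so a practical implementation would also have to exploit spatial separation.

Two questions remain open. Theorem 4.1 does not exclude a faster nonlinear algorithm. Our method also needs cluster lifetimes with exponential tails, so it does not cover power-law decay of Omori type.

# Appendix A: Cluster probabilities and maximum likelihood estimators

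## A.1. Cluster probabilities and sampling

Let $v_k$ be the state vector after quake $k$. By linearity, $\widehat Z_t=b_kv_k$ for a row vector $b_k$, and one backward sweep computes all the $b_k$. Step 2 is a sum of four linear maps, one for each role of the new quake. Keep only one of them at quake $k$, multiply the result by $b_k$, and divide by $\widehat Z_t$. This gives the $\widehat\pi_t$-probability of that role.

To sample from $\widehat\pi_t$, label the quakes in order. A light labelling of the first $k-1$ quakes has at most $2H+2$ extensions to quake $k$. The contribution of each extension to $v_k$ is an explicit product. Multiplying it by $b_k$ gives the total $\widehat w_t$-weight of its completions, and we choose an extension with probability proportional to this number. Both procedures have cost (3.1) per quake.

## A.2. Maximum likelihood

Estimation requires likelihoods at parameters that did not generate the data. Let $\Theta$ be a finite set of parameters satisfying Condition 1 with common constants, and with $p$ bounded away from $0$ and $1$. Suppose it contains the true value $\theta_0$. Let $f_\theta$ and $\widehat f_\theta$ be $Z_T$ and $\widehat Z_T$ at parameter $\theta$, multiplied by $\mathrm e^{-(\bar\gamma+\bar\varepsilon)T}$.

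**Corollary A.1.** *If $H\ge C\log(T|\Theta|/\delta)$, then with probability at least $1-\delta$ every maximizer $\widehat\theta$ of $\widehat f_\theta$ satisfies $f_{\widehat\theta}\ge(1-\delta)\max_{\theta\in\Theta}f_\theta$.*

Thus a grid of size polynomial in $T$ changes $H$ only by a constant factor.

# Appendix B: Proofs

**Proof of Theorem 2.1.** Collecting coefficients gives $\mathcal A_g\xi(y)=g(y(z))\xi(y)$ and $\mathcal B_g\xi(y)=g(y(z))$. Hence, for $\xi_S=\prod_{i\in S}\xi(u_i)$,

$$
\mathcal A_g\xi_S=\sum_{i\in S}g(u_i(z))\,\xi_S,\qquad \mathcal B_g\xi_S=\sum_{i\in S}g(u_i(z))\,\xi_{S\setminus\{i\}}.
$$

With $g=a$, the first identity shows that each term of $F_t$ satisfies (2.2). With $g=\lambda(u,\cdot)$, the four terms of (2.3) extend a labelling by a single, a mother, a continuing offspring and a closing offspring, with the factors required by (2.1). $\square$

Under Condition 1, let $a_-$ and $a_+$ be positive lower and upper bounds for $a$ on $E$. Suppose a busy period $I$ contains $n_I$ quakes, and let $\ell_I=\int_I|S_s|\,\mathrm ds$. A cluster of lifetime $\ell$ is counted at between $\ell-1$ and $\ell+1$ integers, so

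$$
\max(n_I,\ell_I)\le\operatorname{load}(I)\le2n_I+\ell_I.\tag{B.1}
$$

**Lemma B.1.** *Under the assumptions of Theorem 3.3, and hence under Condition 1, the true labelling on $[0,T]$ is heavy with probability at most $CT\mathrm e^{-cH}$.*

**Proof.** Let $N_t=|S_t|$, let $b$ bound the birth rate, and put $\mu=pa_-$. Clusters close at total rate at least $\mu N_t$. Set $d_N=2/\mu$ for $N\ge2b/\mu$. For smaller $N\ge1$, define $d_N=(N+bd_{N+1})/(\mu N)$ recursively. The $d_N$ are positive and bounded, and $bd_{N+1}-\mu Nd_N\le-N$ for all $N\ge1$.

For a busy period starting at $s$, let $Q_t$ count the quakes in $[s,t]$, and put

$$
W_t=Q_t+\int_s^tN_r\,\mathrm dr+B(d_1+\cdots+d_{N_t}).
$$

While $N_t\ge1$, this process has bounded jumps at total rate at most $CN_t$. For a large constant $B$, its drift is at most $-N_t$. The drift of $\mathrm e^{\theta W_t}$ is then at most $(-\theta+C\theta^2)N_t\mathrm e^{\theta W_t}$. For small $\theta>0$, this exponential, stopped at the end of the period, is a supermartingale. Thus $\mathbb E\,\mathrm e^{\theta(n_I+\ell_I)}\le C$, conditionally on the history up to $s$. The mean number of busy periods is at most $bT$. Markov's inequality and (B.1) finish the proof. $\square$

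**Lemma B.2.** *Under Condition 1 with $\kappa=\infty$, every catalogue of $n$ quakes satisfies $\pi_t(\text{heavy})\le C^n\mathrm e^{-cH}$.*

**Proof.** The *profile* of a labelling is the sequence $N_k=|S_{\tau_k}|$, with $N_0=0$. The profiles are exactly the non-negative sequences with steps in $\{-1,0,1\}$, so there are at most $3^n$. A profile determines $\ell(N)=\int_0^t|S_s|\,\mathrm ds$. The number of labellings with that profile is

$$
\#(N)=\prod_{k:\,N_k\le N_{k-1}}(N_k+1),
$$

and each has weight between $c^n\mathrm e^{-a_+\ell(N)}$ and $C^n\mathrm e^{-a_-\ell(N)}$.

Let $r=\lceil2a_+/a_-\rceil$ and $N'_k=\lfloor N_k/r\rfloor$. Then $N'$ is a profile, it steps up only when $N$ does, and $N'_k+1\ge(N_k+1)/r$. Hence $\#(N')\ge r^{-n}\#(N)$, while $\ell(N')\le\ell(N)/r$. Comparing the total weights of the two profiles gives $\pi_t(N)\le C^n\mathrm e^{-a_-\ell(N)/2}$. By (B.1), a heavy labelling has $\ell(N)>H-2n$. Now sum over profiles. $\square$

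**Proof of Theorem 3.2.** Induction with Theorem 2.1 gives the following description of the state. The number $F^0$ is the total $\widehat w_t$-weight of the labellings with $S_t=\emptyset$. The polynomial $F^h$ is a sum over the light labellings whose unfinished busy period $I$ has load $h$. Each contributes $w_I(z)\xi_{S_t}$ modulo $z^{D+1}$, multiplied by the $\widehat w$-weight of its part before $I$. Hence the output is $\widehat Z_t$.

*Cost.* Every monomial that occurs has size at most $H$. A monomial of order $j$ carries a factor $z^j$, so its order is at most $D$. Let $R$ be the number of monomials of order at most $D$ in the variables with $\alpha\ne0$. For $\theta>0$,

$$
\log R\le\theta D-l_0\sum_{\alpha\ne0}\log(1-\mathrm e^{-\theta|\alpha|})=\theta D+l_0\sum_{j\ge1}\frac{(1-\mathrm e^{-j\theta})^{-m}-1}{j}\le\theta D+C\theta^{-m}.
$$

Taking $\theta=D^{-1/(m+1)}$ gives $\log R\le CD^{m/(m+1)}$. The dimension is at most $1+H(D+1)(H+1)^{l_0}R$, which has the form (3.1).

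The operator $\mathcal A_a$ is the sum of two parts. One multiplies a monomial by the sum of $a(\bar y_l)$ over its factors. The other strictly lowers the order and preserves the number of factors from each cell. These parts commute with each other and with $\Pi$, so the exponential in Step 1 is a diagonal map times a sum of $D+1$ terms. Each step therefore costs a fixed power of the dimension.

*Error.* Let $I$ have load at most $H$. By (B.1), $w_I(z)$ has at most $H$ kernel factors and total lifetime at most $H$. Its other factors do not involve $z$. Condition 1 gives $|w_I(z)|\le\mathrm e^{C_1H}w_I(1)$ for $|z|\le2$, with a constant $C_1$. By Cauchy's estimate, the Taylor coefficients of degree above $D$ have absolute sum at most $2^{-D}\mathrm e^{C_1H}w_I(1)$. With $C_0=(C_1+1)/\log2$, each busy period is evaluated with relative error at most $\mathrm e^{-H}$. Thus $\widehat w_t\ge0$ and

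$$
\mathcal E_t\le\pi_t(\text{heavy})+(1+\mathrm e^{-H})^n-1.\tag{B.2}
$$

Part (ii) follows from Lemma B.2.

For (i), let $A$ be the event that the true labelling on $[0,T]$ is heavy, and let $\mathcal F^O_t$ be the observation filtration. A heavy labelling stays heavy when extended, so $\pi_t(\text{heavy})\le\mathbb P(A\mid\mathcal F_t^O)$. The left side is right-continuous in $t$, and Doob's $L^2$ inequality gives

$$
\mathbb E\sup_{t\le T}\pi_t(\text{heavy})\le2\,\mathbb P(A)^{1/2}.\tag{B.3}
$$

The number $n$ of quakes in $[0,T]$ is dominated by a compound Poisson variable of rate $(\bar\gamma+\bar\varepsilon)T$ whose jumps have geometric tails. Hence $\mathbb E(1+\mathrm e^{-H})^n\le\exp\{CT\mathrm e^{-H}\}$ for large $H$. Combining this with (B.2), (B.3) and Lemma B.1 proves (i). $\square$

**Proof of Theorem 3.3.** Take $H=\lceil CL\rceil$ and $x=H/\log H$. Keep, with their exact weights, the light labellings in which $|S_s|$ never exceeds $x$. Give all others weight zero. The retained weights can be summed by a forward recursion whose states are the pairs (current load, $S_t$). The active mothers are among the last $H$ quakes, so there are at most $(H+1)(\mathrm eH/x)^x$ states. This gives the stated cost.

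The process $|S_t|$ is dominated by an initially empty $M/M/\infty$ queue with bounded arrival rate and service rate $pa_-$. At each time its length is Poisson with bounded mean. The mean number of arrivals in $[0,T]$ that find at least $\lfloor x\rfloor$ customers is therefore at most $TC^x/\lfloor x\rfloor!\le CT\mathrm e^{-cH}$. Together with Lemma B.1, this bounds the probability that the true labelling is discarded. The argument for (B.3) completes the proof. $\square$

**Proof of Theorem 4.1.** We bound the rank of a matrix indexed by pasts and futures, a device from realization theory [4].

*Step 1: a degenerate matrix.* Let $r\ge2$ and $K=r^2$. Let $\Gamma\subset E$ be an $r\times r$ grid of spacing $c/r$, and put $G=(\lambda(u,y))_{u,y\in\Gamma}$. This is a constant multiple of $G_1\otimes G_1$, where $G_1=(\omega^{(i-j)^2})_{i,j\le r}$ and $\omega=\exp(-c^2/2dr^2)$. Vandermonde's formula gives $\det G_1=\prod_{j<r}(1-\omega^{2j})^{r-j}$. Since $\det(G_1\otimes G_1)=(\det G_1)^{2r}$, we have $\det G\ge\exp\{-Cr^3\log r\}$.

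Let $\mathcal I$ be the set of multisets of at most $K$ points of $\Gamma$, regarded as count vectors. List the points of each in a fixed order. The cardinality $R=\binom{2K}{K}$ of $\mathcal I$ is even and lies between $2^K$ and $4^K$. Define $\mathbf Z_0(x,x')$ by the formula for $Z_2$, with the quakes of $x$ placed successively at time $1$ and those of $x'$ successively at time $2$.

Summing over the multiset $s$ of mothers active between these times gives $\mathbf Z_0=\mathbf A\mathbf D\mathbf B$. Here $\mathbf A(x,s)$ vanishes unless $s\le x$, and $\mathbf A(x,x)=\varepsilon^{|x|}$. The matrix $\mathbf D$ is diagonal with entries at least $\mathrm e^{-a_+K}$. If $x'$ is listed as $u_1,\ldots,u_j$, then $\mathbf B(s,x')=(M^*_{u_1}\cdots M^*_{u_j}1)(s)$, where

$$
M_u^*f(s)=\gamma f(s)+\varepsilon f(s+e_u)+\sum_{y\in\Gamma}\lambda(u,y)s_y[qf(s)+pf(s-e_y)]
$$

and $e_u$ is a unit vector. Thus $\mathbf B(\cdot,x')$ is a polynomial with leading homogeneous part $\prod_{i\le j}(Gs)_{u_i}$.

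Write $\mathbf B=\mathbf V\mathbf C$, where $\mathbf V=(s^\alpha)_{s,\alpha\in\mathcal I}$ and $\mathbf C$ holds the coefficients. Passing from powers to falling factorials shows that $|\det\mathbf V|=\prod_\alpha\alpha!\ge1$. The matrix $\mathbf C$ is block triangular by degree. Its $j$th diagonal block is the $j$th symmetric power of $G$. If that block has size $R_j$, its determinant is $(\det G)^{jR_j/K}$. Since $\sum_jjR_j/K\le R$,

$$
R^{-1}\log|\det\mathbf Z_0|\ge-Cr^3\log r.\tag{B.4}
$$

*Step 2: catalogues with a density.* For each $x\in\mathcal I$, independently draw $|x|$ uniform points of $E\times(0,1)$ and $|x|$ uniform points of $E\times(1,2)$. Sort each list by time. Replace the $k$th quake of the past $x$ by $(1-z)$ times itself plus $z$ times the $k$th point of the first list. Treat the future $x$ in the same way, using the second list.

This defines an entire matrix function $\mathbf Z(z)$ with $\mathbf Z(0)=\mathbf Z_0$. Each entry sums over at most $(4K+2)^{2K}$ labellings. Hence $\|\mathbf Z(z)\|\le\mathrm e^U$ for $|z|\le2$, where $U=CK\log K$. The function

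$$
\varphi(z)=R^{-1}\log|\det\mathbf Z(z)|-U
$$

is subharmonic, and it is non-positive on this disc. So $\varphi(0)$ is at most its integral over the slit $[1/2,1]$ against harmonic measure at $0$ in the slit disc. The slit has positive harmonic measure. Taking expectations and using (B.4), we find a non-random $z\in[1/2,1]$ with $\mathbb E\varphi(z)\ge-Cr^3\log r$.

At this $z$, each entry is the likelihood of a genuine catalogue whose density is at most $C^K(K!)^2$. Let $\widehat{\mathbf Z}$ be the matrix of outputs of the filter on these catalogues. The hypothesis says that the integral of $|\widehat Z_2-Z_2|$ over all catalogues is at most $C\mathrm e^{-L}$. Therefore $\mathbb E\|\widehat{\mathbf Z}-\mathbf Z(z)\|\le\mathrm e^{CK\log K-L}$.

*Step 3: the rank.* The matrix $\widehat{\mathbf Z}$ factors through the state at time $1$. If the dimension is at most $R/2$, then half of the singular values of $\mathbf Z(z)$ are at most $\|\widehat{\mathbf Z}-\mathbf Z(z)\|$. All are at most $\mathrm e^U$. Jensen's inequality gives $\mathbb E\varphi(z)\le CK\log K-L/2$, and hence $L\le C_2r^3\log r$ for a constant $C_2$. Take the largest $r$ with $C_2r^3\log r<L$. The dimension then exceeds $R/2\ge2^{r^2-1}$, and $r\ge c(L/\log L)^{1/3}$. $\square$

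**Proof of Theorem 4.2.** We reduce from 3-Partition, which is strongly NP-complete [6]. After an affine change, an instance consists of integers $s_1,\ldots,s_{3J}$ with sum zero and $|s_i|\le B$, where $B\ge1$ is given in unary. The question is whether they split into $J$ triples of sum zero.

Let $K$ be a large fourth power and $\eta=K^{-3/4}$. Write $\widetilde O(x)$ for a quantity bounded in absolute value by $C(JB\log K)^Cx$. We take $K$ to be a sufficiently large fixed power of $2JB$, so that such factors are negligible beside $K^{1/10}$.

*Step 1: the catalogue.* Centre $E$ at the origin and put $a_0=a(0)$. Let $(U_1,U_2)$ have density $\lambda(\cdot,0)/a_0$ on $E$. Fix a rational $b$ with $0<b<\mathbb E|U_1|$. Put $u_\pm=(\pm b,0)$, $\lambda_0=\lambda(u_\pm,0)$ and $\theta=q\lambda_0$. For $y=(y',y'')$, we have $\lambda(u_\pm,y)=\lambda_0[\mu(y)\pm\psi(y)]$, where

$$
\mu(y)=\mathrm e^{-\|y\|^2/2d}\cosh(by'/d),\qquad\psi(y)=\mathrm e^{-\|y\|^2/2d}\sinh(by'/d).
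$$

Define

$$
V(y)=\frac{a(y)}{a_0}-\mu(y)=\mathrm e^{-\|y\|^2/2d}\Big[\mathbb E\cosh\frac{U_1y'}d\;\mathbb E\cosh\frac{U_2y''}d-\cosh\frac{by'}d\Big].
$$

Jensen's inequality gives $v:=V(u_\pm)>0$. Also $V(y)=v_1(y')^2+v_2(y'')^2+O(\|y\|^4)$ with $v_1,v_2>0$.

Let $\zeta=v_1(B\eta d/b)^2$. For $i\le3J$, take $y_i'=\eta s_id/b$. Solve $v_1(y_i')^2+v_2(y_i'')^2=\zeta$ for $y_i''$, and round to within $\eta^3$. We call these points *items*. They satisfy

$$
\mu(y_i)=1+\widetilde O(\eta^2),\qquad\psi(y_i)=\eta s_i+\widetilde O(\eta^3),\qquad V(y_i)=\zeta+\widetilde O(\eta^4).\tag{B.5}
$$

Add $K$ further points $y_i=0$, with $s_i=0$. The catalogue starts with a *preamble* of these $K+3J$ quakes, at distinct times in $(0,1)$.

The *main part* has $N=JK^5$ quakes $(u_k,\tau_k)$, which alternate between $u_+$ and $u_-$. It is divided into $J$ consecutive *phases* of $K^5$ quakes. For $k$ in phase $j$, put

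$$
I_k^*=3(J-j),\qquad x_k^*=\frac\gamma\theta+K+I^*_k,\qquad\Delta_k=\tau_k-\tau_{k-1}=\frac{1-P}{a_0x_k^*}+O(K^{-3}).
$$

Here $\tau_0=1$, and $\Delta_k$ is rational and constant within each phase. The number $P=O(1/K)$ is defined in Step 3 and depends only on $K$. Note that $a_0\Delta_k=K^{-1}+\widetilde O(K^{-2})$.

*Step 2: clusters born in the main part.* Call such clusters *young*. Let $w(A)$ be the factor in (2.1) that belongs to a young cluster $A$. For variables $x=(x_1,\ldots,x_N)$, put $\omega_A=w(A)/\prod_{k\in A}\theta x_k$. For a set $W$ of indices, let $\Xi_W$ be the sum of $\prod\omega_A$ over families of disjoint young clusters within $W$. Write $\Xi$ when $W$ is the full index set, and $\Xi_{-A}$ when it is the complement of $A$. Then $\Phi(x)=\Xi\prod_kx_k$ is a polynomial with non-negative coefficients, of degree at most one in each variable.

Let $\mu_1=\mu(u_\pm)$, and fix $\beta\in(0,1/6)$ with $\mu_1/(1-3\beta)\le\mu_1+v/3$. The numbers $\lambda_{ki}=\lambda(u_k,u_i)/\lambda_0$ alternate in $k$ with mean $\mu_1$, whereas $a(u_i)=a_0(\mu_1+v)$. Therefore

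$$
\exp\Big\{\sum_{k=i+1}^{i+r}\frac{\lambda_{ki}}{(1-3\beta)K}-a(u_i)(\tau_{i+r}-\tau_i)\Big\}\le C\mathrm e^{-vr/2K}.\tag{B.6}
$$

Suppose the $x_k$ are complex with $|x_k|\ge(1-3\beta)K$. By (B.6), the sum of $|\omega_A|$ over clusters with mother $i$ that close at $i+r$ is at most $CK^{-2}\mathrm e^{-vr/2K}$. For clusters with mother $i$ that never close, it is at most $CK^{-1}\mathrm e^{-v(N-i)/2K}$. Prescribing one continuing offspring multiplies these bounds by $C/K$. Summing over the three possible roles of $k$ gives $\sum_{A\ni k}|\omega_A|\le C/K$. Rescale $x$ by $\varrho=(1-2\beta)/(1-3\beta)>1$ to obtain

$$
\sum_{A\ni k}|\omega_A|\varrho^{|A|}\le C_3/K\qquad\text{if all }|x_l|\ge(1-2\beta)K.\tag{B.7}
$$

The classical induction for polymer systems [9] now shows that, on this domain,

$$
\Xi_W\ne0,\qquad|\Xi_W/\Xi_{W\setminus k}-1|\le C_3/K\quad(k\in W).\tag{B.8}
$$

Indeed, $\Xi_W=\Xi_{W\setminus k}+\sum_{k\in A\subset W}\omega_A\Xi_{W\setminus A}$, and the induction hypothesis gives $|\Xi_{W\setminus A}/\Xi_{W\setminus k}|\le(1-C_3/K)^{-|A|}\le\varrho^{|A|}$.

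Thus $P_k=1-\Xi_{-k}/\Xi$ is holomorphic and $O(1/K)$ there, and $\partial_k\log\Phi=(1-P_k)/x_k$. Let $\mathcal X=[(1-\beta)K,(1+\beta)K]^N$. At a point of $\mathcal X$, Cauchy's estimate along directions with entries $\pm1$ gives $\sum_l|\partial_lP_k|=O(K^{-2})$. The Hessian of $\log\Phi$ is therefore $-\operatorname{diag}(x_k^{-2})$ plus a symmetric matrix with absolute row sums $O(K^{-3})$. Its eigenvalues lie in $[-C/K^2,-c/K^2]$ throughout $\mathcal X$.

*Step 3: the choice of $P$.* At $x=x^*$, (B.8) gives $1-C|A|/K\le\Xi_{-A}/\Xi\le1$. By (B.7),

$$
P_k=\sum_{A\ni k}\omega_A\frac{\Xi_{-A}}{\Xi}=\sum_{A\ni k}\omega_A+O(K^{-2}).
$$

Suppose $k$ is more than $K\log^2K$ from both ends of the main part. By (B.6), restricting the last sum to closed clusters that span at most $K\log^2K$ indices changes it by $O(K^{-2})$. For a given mother $i$ and closing quake, the sum over the other offspring is a product of factors $1+\lambda_{li}/x_l^*$. Replacing every $x_l^*$ by $K$ and every $\Delta_l$ by $1/(a_0K)$ therefore changes the restricted sum by a factor $1+\widetilde O(1/K)$.

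Let $P$ be the sum after this replacement. By translation and reflection it does not depend on $k$, and it is $O(1/K)$ by the estimates of Step 2. It consists of polynomially many explicit products, so the whole catalogue can be constructed in polynomial time.

It follows that $e_k=\partial_k\log\Phi(x^*)-a_0\Delta_k$ is $\widetilde O(K^{-3})$, except at $\widetilde O(K)$ indices, where it is $O(K^{-2})$. Thus $K^2\sum_ke_k^2=\widetilde O(K)$. Put $h=x-x^*$. Apply Taylor's formula, and absorb $\sum_ke_kh_k$ by Young's inequality. For $x\in\mathcal X$ this gives

$$
-\frac{C\|h\|^2}{K^2}-\widetilde O(K)\le\log\frac{\Phi(x)}{\Phi(x^*)}-\sum_ka_0\Delta_kh_k\le-\frac{c\|h\|^2}{K^2}+\widetilde O(K).\tag{B.9}
$$

*Step 4: clusters born in the preamble.* A *schedule* specifies which preamble quakes are mothers active at time $1$, and which main quake, if any, closes each of their clusters. There are $\mathrm e^{\widetilde O(K)}$ schedules. Given one, let $Y_k$ be the set of these mothers still active just before $\tau_k$. Put

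$$
x_k=\frac\gamma\theta+\sum_{i\in Y_k}[\mu(y_i)\pm\psi(y_i)],
$$

with the sign of $u_k$. Then $\theta x_k$ is the total weight of labelling quake $k$ as a single or as a continuing offspring of a mother in $Y_k$. By (B.5),

$$
h_k=|Y_k|-K-I_k^*\pm\eta\sum_{i\in Y_k}s_i+\widetilde O(\eta^2).\tag{B.10}
$$

The labellings with this schedule have total weight at most

$$
\mathrm e^{\widetilde O(K)}\,\theta^N\Phi(x)\exp\Big\{-\sum_k\Delta_k\sum_{i\in Y_k}a(y_i)\Big\}.\tag{B.11}
$$

Indeed, the labellings of the preamble contribute at most $\mathrm e^{CK\log K}$. Reserving quake $k$ to close a preamble cluster replaces $\Phi$ by a bounded multiple of $\partial_k\Phi$, and each such differentiation multiplies it by at most $1/x_k\le\theta/\gamma$. If every preamble quake is an active mother at time $1$ and $x\in\mathcal X$, then (B.11) is also a lower bound, with $\mathrm e^{-\widetilde O(K)}$ in front. This is because the preamble then contributes at least $\mathrm e^{-CK}$, and by (B.8) each differentiation loses at most a factor $CK$.

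We claim that the upper bound in (B.9) holds for every schedule, even if $x\notin\mathcal X$. The sizes $|Y_k|$ are non-increasing. Let $k_0$ be the last index with $|Y_k|\ge(1-\beta/2)K$, or $0$ if there is none. We may assume $k_0<N$. The vector $x'$ that equals $x$ up to $k_0$ and $x^*$ afterwards lies in $\mathcal X$. For $k>k_0$ we have $x_k\le\chi:=(1-\beta/3)K$.

Call a young cluster *late* if it is not closed by index $k_0$. In the sum defining $\Phi(x)$, fix the mothers and closing quakes of the late clusters. Each other quake $k>k_0$ contributes

$$
x_k+\sum_i\lambda_{ki}\le\chi\mathrm e^{x_k/\chi-1}\prod_i\mathrm e^{\lambda_{ki}/\chi},
$$

where $i$ runs over the mothers of late clusters active at $k$. A fixed mother or closing quake $k>k_0$ contributes at most $(C/K)\chi\mathrm e^{x_k/\chi-1}$.

For the indices up to $k_0$, drop the requirement that the remaining young clusters avoid the late ones. Those clusters and the factors $x_k$, $k\le k_0$, contribute at most $\Phi(x')/\prod_{k>k_0}x_k^*$. A quake $k\le k_0$ in a late cluster then contributes $\lambda_{ki}/x_k$ as an offspring, or at most $C/K$ as a mother.

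By (B.6), a late cluster from $i$ to $i+r$ now has total factor at most $CK^{-2}\mathrm e^{-vr/2K}$. One that never closes has total factor at most $CK^{-1}\mathrm e^{-v(N-i)/2K}$. These bounds sum to at most $C+C(N-k_0)/K$, and the sum over families is at most the exponential of that. Hence

$$
\log\frac{\Phi(x)}{\Phi(x')}\le C+\sum_{k>k_0}\Big[\log\frac\chi{x_k^*}+\frac{x_k}\chi-1+\frac CK\Big].
$$

Since $x_k\le\chi\le(1-\beta/3)x_k^*$, the bracket is at most

$$
\frac{h_k}{x^*_k}+\Big(\log\frac\chi{x_k^*}+1-\frac\chi{x_k^*}\Big)+\frac CK\le a_0\Delta_kh_k-c.
$$

Now $h_k^2\le4K^2$, so applying (B.9) to $x'$ proves the claim.

*Step 5: the gap.* Insert (B.9) into (B.11), and use $a/a_0=\mu+V$. The terms in $\mu$ cancel. The terms $\pm a_0\Delta_k\psi(y_i)$ alternate in sign and sum to $\widetilde O(1)$. Replacing $V(y_i)$ by $\zeta$ for the items costs $\widetilde O(N\eta^4/K)=\widetilde O(K)$. Let $I_k$ be the number of items in $Y_k$. The logarithm of the weight of a schedule is then at most

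$$
\Lambda-\sum_k\Big[a_0\Delta_k\zeta(I_k-I_k^*)+\frac{ch_k^2}{K^2}\Big]+\widetilde O(K),\tag{B.12}
$$

where $\Lambda$ depends on $J,B,K$ but not on the $s_i$. When $x\in\mathcal X$ and every preamble quake is an active mother at time $1$, the reverse inequality holds with $C$ in place of $c$.

Call $k$ *good* if $|Y_k|=K+I^*_k$, $I_k=I^*_k$ and $\sum_{i\in Y_k}s_i=0$. The bracket in (B.12) is then non-negative. For any other $k$, (B.10) leaves three cases.

- If $|Y_k|\ne K+I_k^*$, then $|h_k|\ge1/2$, and the bracket is at least $cK^{-2}-\widetilde O(K^{-5/2})$.
- If $|Y_k|=K+I_k^*$ and $I_k\ne I_k^*$, then $I_k>I^*_k$, because only $K$ preamble quakes are not items. The bracket is at least $c\eta^2/K$.
- If both counts are right but $\sum_{i\in Y_k}s_i\ne0$, then $|h_k|\ge\eta/2$.

In each case the bracket is at least $c\eta^2/K^2$. In particular, $\log Z_t\le\Lambda+\widetilde O(K)$ for every instance.

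If every phase contains a good index, the corresponding sets of items are nested, with sizes $3(J-1),\ldots,3,0$ and sums zero. Their successive differences, starting from the set of all items, solve the instance. For an unsolvable instance, every schedule therefore has a phase with no good index. Since $K^5\eta^2/K^2=K^{3/2}$,

$$
\log Z_t\le\Lambda-cK^{3/2}.
$$

For a solvable instance, let every preamble quake be a mother. Let the first three quakes of phase $j$ close the clusters of the $j$th triple, and leave the other $K$ clusters open. Then $x\in\mathcal X$. All but $3J$ indices are good, with $h_k=\widetilde O(\eta^2)$, and $h_k=O(1)$ at the others. The reverse inequality gives $\log Z_t\ge\Lambda-\widetilde O(K)$.

Compare the given instance with the solvable instance $s_i\equiv0$, using the same $J,B,K$. The difference of the log-likelihoods is $\widetilde O(K)$ if the given instance is solvable, and at most $-cK^{3/2}$ if it is not. Both catalogues have at most $K^6$ quakes. An error of $K^{6/5}$ in each log-likelihood cannot hide this gap, which proves (a).

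*Step 6: cluster probabilities.* Let a catalogue have likelihood $Z$, and let $Z'$ be the likelihood after its first quake is deleted. Then $Z=\gamma Z'(1+\Omega)$, where $\Omega$ is the conditional odds that the first quake is a mother. Also $\Omega\le(Cn)^n$. If that quake has mark $y$, delaying all the others by $g$ multiplies $\Omega$ by $\mathrm e^{-a(y)g}$.

Apply an algorithm for (b) with $g=0,1,2,\ldots$ until its answer is below $1/2$. This takes polynomially many calls. At the final $g$ the odds are below $5$, and if $g\ge1$ they were at least $1/5$ at $g-1$. Hence $\log(1+\Omega)=a(y)g+O(1)$.

Delete the preamble quakes one at a time in this way from both catalogues of Step 5. What remains is the same main part. We obtain the difference of their log-likelihoods to within $O(K)$, which decides the instance and proves (b). $\square$

**Proof of Corollary A.1.** Apply Theorem 3.2(i) at each $\theta$ with error $\delta^2/(2|\Theta|)$. This bounds the integral of $|\widehat f_\theta-f_\theta|$ over all catalogues. Consequently

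$$
\mathbb E_{\theta_0}\Big[\max_\theta|\widehat f_\theta-f_\theta|/f_{\theta_0}\Big]\le\delta^2/2.
$$

By Markov's inequality, with probability at least $1-\delta$ all the errors are at most $(\delta/2)f_{\theta_0}\le(\delta/2)\max_\theta f_\theta$. The assertion follows. $\square$
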